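\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inter}{\operatorname{int}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{cond}{Condition}[section]

\begin{document}

\title{A short convergence proof for recursive ECF identification of
linear L\'evy systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The empirical characteristic function (ECF) method can identify a linear
system driven by a L\'evy process without using the density of the noise.
In \cite{GM} Gerencs\'er and M\'anfay gave a recursive version of their
off-line three-stage method \cite{GMoff}. Their main result,
\cite[Theorem 4.1]{GM}, states that the errors in the system and noise
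parameters are of order $N^{-1/2}$ in every $L^q$, and determines their
asymptotic covariance matrices. It rests on Gerencs\'er's theory of recursive
estimators with resetting, see \cite{G92,G06}, where inequalities for
$L$-mixing processes are used to compare the iterates with trajectories of an
ordinary differential equation (ODE) over long time intervals. Here we prove
the result directly, as Theorem \ref{thm:main}, by examining a single step of
the recursion. The main observation is that the stability hypothesis yields a
Lyapunov function which drops at a reset. All moment bounds then follow from
one scalar inequality, and the covariance from a telescoping sum.

The proof also needs less of the noise. In \cite{GM} it is assumed that
$\E\exp(\epsilon(\Delta L_n)^2)<\infty$ for some $\epsilon>0$, which excludes
every L\'evy process with jumps, see \cite[Theorem 26.1]{Sato}. We only need
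all moments to be finite, so variance gamma and CGMY noise are covered. We do
use the independence of the increments: the general theorem for mixing inputs
quoted in \cite{GM} is neither used nor reproved.

\section{Recursive estimation with resetting}\label{sec:general}

We write $U_n=O_M(a_n)$ if $\sup_n\|U_n\|_q/a_n<\infty$ for every
$1\le q<\infty$. Such bounds can be multiplied, by H\"older's inequality. The
letter $c$ denotes positive constants that do not depend on the time index. We
need one standard inequality, see \cite{Rio}: if $q\ge2$ and $X,Y\in L^q$ are
real with $\E[Y|X]=0$, then
\begin{equation}\label{eq:rio}
\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2 .
\end{equation}
(Indeed, $g(t)=\|X+tY\|_q^2$ has $g'(0)=0$, and $g''\le2(q-1)\|Y\|_q^2$ by
H\"older's inequality.)

Let $(e_n)_{n\in\mathbb Z}$ be i.i.d.\ with all moments finite, and let
$\F_n=\sigma(e_k:k\le n)$. Let $D\subset\R^d$ be open, let $D_0\subset D$ be
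compact, and fix $x_0\in D_0$. The scheme of Djereveckii and Fradkov \cite{DF}
and Ljung \cite{Ljung}, with resetting, is
\begin{equation}\label{eq:scheme}
\begin{aligned}
\xi_n&=A(x_{n-1})\xi_{n-1}+B(x_{n-1})e_n,\\
x_{n-}&=x_{n-1}+\tfrac1n Q(\xi_n,x_{n-1}),\qquad
x_n=\begin{cases}x_{n-}&\text{if }x_{n-}\in D_0,\\
x_0&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
The initial state $\xi_0\in\R^r$ is $\F_0$-measurable with all moments finite.
The event of a reset is $\mathcal R_n=\{x_{n-}\notin D_0\}$.

Let $C^k_{\rm pol}$ be the class of $C^k$ functions $f(\xi,x)$ on
$\R^r\times D$ whose derivatives of orders $0,\dots,k$ are bounded by a
polynomial in $|\xi|$, uniformly for $x$ in each compact set. For
$f\in C^1_{\rm pol}$ and $x,x'\in D_0$ we have
\begin{equation}\label{eq:lip}
|f(\xi,x)-f(\xi',x')|\le c\,(1+|\xi|+|\xi'|)^c\,(|\xi-\xi'|+|x-x'|),
\end{equation}
by the mean value theorem if $|x-x'|$ is small, and by the growth bound
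otherwise.

\begin{cond}\label{c:stable}
For each compact $\mathcal K\subset D$ there is a norm on $\R^r$ whose
operator norm satisfies $\sup_{x\in\mathcal K}\|A(x)\|<1$.
\end{cond}

\begin{cond}\label{c:smooth}
$A$ and $B$ are $C^2$ on $D$, and $Q\in C^2_{\rm pol}$.
\end{cond}

Since $x_n\in D_0$, these conditions give $\xi_n=O_M(1)$. For $x$ in a compact
set, $A(x)^k$ and its first two derivatives are bounded by $c\rho^k$ with some
$\rho<1$. So the stationary frozen state
$\bar\xi_n(x)=\sum_{k\ge0}A(x)^kB(x)e_{n-k}$ and its first two derivatives are
bounded there by
\[
Z_n=c\sum_{k\ge0}\rho^k|e_{n-k}|=O_M(1).
\]
Hence $F(x)=\E\,Q(\bar\xi_0(x),x)$ is $C^2$, and so is the flow $\Phi_t$ of the
associated ODE $\dot x=F(x)$.

\begin{cond}\label{c:ode}
There is $x^*\in\inter D_0$ such that for each $x\in D_0$ the solution
$\Phi_t(x)$ exists for all $t\ge0$ and tends to $x^*$. Moreover,
$\Phi_t(x_0)\in\inter D_0$ for all $t\ge0$.
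\end{cond}

Up to a logarithmic change of time this is a part of
\cite[Condition 1.5]{GM}. The requirements made there on convexity and on the
derivative of the flow will not be needed. For the rest of this section we
assume Conditions \ref{c:stable}--\ref{c:ode} and move $x^*$ to the origin, so
that $F(0)=0$. We also assume that all eigenvalues of $J=F_x(0)$ have real
part less than $-1/2$.

Our first lemma deals with the resets. Building Lyapunov functions by
integration along the flow goes back to Massera \cite{Massera}, see \cite{Vid}
for a recent use in stochastic approximation. In Chen's theory of expanding
truncations \cite{Chen} it is a hypothesis that the Lyapunov function is
smaller at the restarting point than on a surrounding sphere. Under Condition
\ref{c:ode} the analogous property can always be arranged.

\begin{lemma}\label{l:V}
There are $\beta>1$ and a compactly supported $C^2$ function
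$V:\R^d\to[0,\infty)$ such that
\[
V(x)\ge c|x|^2\ \text{ and }\ \nabla V\cdot F\le-\beta V\ \text{ on }D_0,
\qquad V\ge V(x_0)+1\ \text{ on }\partial D_0 .
\]
\end{lemma}

\begin{proof}
Choose $\beta>1$ so that the eigenvalues of $J+\beta I/2$ have negative real
parts, and let $P>0$ solve $J^TP+PJ+\beta P=-I$. Put $V_0(x)=x^TPx$ and
$\mathcal Lf=\nabla f\cdot F+\beta f$. Then
$\mathcal LV_0=-|x|^2+O(|x|^3)\le0$ near $0$. Thus the small ellipsoids
$\{V_0<\epsilon\}$ are forward invariant and attracted to $0$. It follows that
the domain of attraction $U\supset D_0$ of the origin is open, and that
$\Phi_t\to0$ locally uniformly on $U$.

For a smooth $\chi\ge0$ that vanishes near $0$ define
\[
\Lambda\chi(x)=\int_0^\infty e^{\beta t}\chi(\Phi_t(x))\,dt,\qquad x\in U .
\]
Locally in $x$ this is an integral over a bounded interval, so $\Lambda\chi$
is $C^2$. It is positive wherever $\chi$ is. Differentiating
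$e^{\beta s}\Lambda\chi(\Phi_s(x))=\int_s^\infty e^{\beta t}\chi(\Phi_t(x))dt$
at $s=0$ gives $\mathcal L\Lambda\chi=-\chi$.

We use two such functions. Let $\chi_1\ge\mathcal LV_0$ on $D_0$. Let $\chi_2$
equal $1$ on $\partial D_0$ and vanish near
$\{\Phi_t(x_0):t\ge0\}\cup\{0\}$, which is a compact subset of $\inter D_0$.
For each $\lambda>0$ the function
\[
V=V_0+\Lambda\chi_1+\lambda\,\Lambda\chi_2
\]
satisfies $V\ge V_0$ on $U$ and $\mathcal LV\le0$ on $D_0$. The value $V(x_0)$
does not depend on $\lambda$, whereas $\min_{\partial D_0}V\to\infty$ as
$\lambda\to\infty$. Take $\lambda$ large, and multiply $V$ by a smooth cut-off
that equals $1$ near $D_0$ and has compact support in $U$.
\end{proof}

If $b$ bounds the norm of the Hessian of $V$, then
$0\le V(x-\nabla V(x)/b)\le V(x)-|\nabla V(x)|^2/(2b)$. Hence
\begin{equation}\label{eq:grad}
|\nabla V|^2\le cV\quad\text{on }\R^d .
\end{equation}

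The second lemma replaces the noise by a martingale difference. This is the
Poisson equation method of M\'etivier and Priouret, see \cite{BMP}, and
\cite{GMat} for that framework with resetting. It is also used in
\cite{Borkar}, where fourth moments and the asymptotic covariance are obtained
for globally Lipschitz recursions without resetting, under an exponential
drift condition. For general Markov chains the regularity of the solution
takes considerable work, see \cite{Care}, but for linear dynamics it can be
read off a formula. The frozen system started from $\xi$ at time $0$ has the
state $\bar\xi_k(x)+\delta_k$ at time $k$, where
$\delta_k=A(x)^k(\xi-\bar\xi_0(x))$. Put
\[
\nu_k(\xi,x)=\E\,Q(\bar\xi_k(x)+\delta_k,x)-F(x),\qquad
\nu=\sum_{k\ge1}\nu_k .
\]

\begin{lemma}\label{l:nu}
We have $\nu\in C^1_{\rm pol}$, and
\[
m_n=Q(\xi_n,x_{n-1})-F(x_{n-1})+\nu(\xi_n,x_{n-1})-\nu(\xi_{n-1},x_{n-1})
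\]
satisfies $m_n=O_M(1)$ and $\E[m_n|\F_{n-1}]=0$.
\end{lemma}

\begin{proof}
By stationarity,
$\nu_k=\E\int_0^1Q_\xi(\bar\xi_k(x)+t\delta_k,x)\,\delta_k\,dt$. For $x$ in a
compact set, $\delta_k$ and its first derivatives in $(\xi,x)$ are bounded by
$c\rho^k(1+|\xi|+Z_0)$. So the integrand and its first derivatives are bounded
by $c\rho^k(1+|\xi|+Z_0+Z_k)^c$. Taking expectations and summing over $k$ gives
$\nu\in C^1_{\rm pol}$, and hence $m_n=O_M(1)$. By the Markov property of the
frozen system and the independence of $e_n$ from $\F_{n-1}$,
\[
\E[\nu_k(\xi_n,x_{n-1})|\F_{n-1}]=\nu_{k+1}(\xi_{n-1},x_{n-1}).
\]
Sum this over $k\ge0$ and note that $\nu_0=Q-F$.
\end{proof}

Now we follow one step of the algorithm. As in the perturbed state method,
see \cite{KY}, we shift the iterates by $O_M(1/n)$:
\[
w_n=x_n+\frac{\nu(\xi_n,x_n)}{n+1},\qquad
w_{n-}=x_{n-}+\frac{\nu(\xi_n,x_{n-1})}{n}.
\]
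By the definition of $m_n$,
\begin{equation}\label{eq:step}
w_{n-}=w_{n-1}+\tfrac1n\bigl(F(x_{n-1})+m_n\bigr).
\end{equation}
If there is no reset, then $x_n=x_{n-}=x_{n-1}+O_M(1/n)$, so \eqref{eq:lip}
gives
\begin{equation}\label{eq:noreset}
(w_n-w_{n-})\,\mathbf 1_{\mathcal R_n^c}=O_M(n^{-2}).
\end{equation}
If there is a reset, then $x_n=x_0$, and the segment from $x_{n-1}$ to
$x_{n-}$ contains a point of $\partial D_0$, at which $V\ge V(x_0)+1$.
Therefore on $\mathcal R_n$
\[
V(w_n)-V(w_{n-})\le\zeta_n-1\le\zeta_n^2,
\]
where
\[
\zeta_n=\|\nabla V\|_\infty
\bigl(|w_n-x_n|+|w_{n-}-x_{n-}|+|x_{n-}-x_{n-1}|\bigr)=O_M(1/n).
\]
In both cases $V(w_n)\le V(w_{n-})+O_M(n^{-2})$. Furthermore, $V$ and
$\nabla V$ are Lipschitz and $x_{n-1}\in D_0$, so Lemma \ref{l:V} gives
\[
\nabla V(w_{n-1})\cdot F(x_{n-1})\le-\beta V(w_{n-1})+O_M(1/n).
\]
Applying Taylor's formula to \eqref{eq:step} we arrive at
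\begin{equation}\label{eq:key}
0\le V(w_n)\le\Bigl(1-\frac\beta n\Bigr)V(w_{n-1})
+\frac1n\nabla V(w_{n-1})\cdot m_n+O_M(n^{-2}).
\end{equation}

Fix $q\ge2$ and let $a_n=\|V(w_n)\|_q$. By H\"older's inequality and
\eqref{eq:grad},
\[
\|\nabla V(w_{n-1})\cdot m_n\|_q^2
\le\|\nabla V(w_{n-1})\|_{2q}^2\,\|m_n\|_{2q}^2\le c\,a_{n-1}.
\]
So for $n\ge2\beta$ inequalities \eqref{eq:rio} and \eqref{eq:key} yield
\[
a_n\le\Bigl[\Bigl(1-\frac\beta n\Bigr)^2a_{n-1}^2
+\frac{c\,a_{n-1}}{n^2}\Bigr]^{1/2}+\frac c{n^2}
\le\Bigl(1-\frac\beta n\Bigr)a_{n-1}+\frac{2c}{n^2}.
\]
If $\kappa(\beta-1)\ge2c$, then $a_{n-1}\le\kappa/(n-1)$ implies
$a_n\le\kappa/n$. By induction $a_n=O(1/n)$. Since
$c|x_n|^2\le V(x_n)\le V(w_n)+O_M(1/n)$, we have proved the following.

\begin{theorem}\label{thm:rate}
Let Conditions \ref{c:stable}--\ref{c:ode} hold, and let all eigenvalues of
$J=F_x(x^*)$ have real part less than $-1/2$. Then $x_N-x^*=O_M(N^{-1/2})$.
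\end{theorem}

Next split $x=(z,v)$, and mark the corresponding components of vectors by
superscripts. Put $\xi_n^*=\bar\xi_n(x^*)$ and $s_n=Q^z(\xi_n^*,x^*)$, and
suppose that
\begin{equation}\label{eq:newton}
J=\begin{pmatrix}-I&0\\ J_{21}&-I\end{pmatrix},\qquad \E[s_n|\F_{n-1}]=0 .
\end{equation}
Then Theorem \ref{thm:rate} applies. As $x^*=0$ is interior to $D_0$, it gives
$\mathbf 1_{\mathcal R_n}\le c|x_{n-}|^4=O_M(n^{-2})$. Since
$w_n-w_{n-}=O_M(1)$, we may drop the indicator in \eqref{eq:noreset}. Also
\[
F^z(x_{n-1})=-z_{n-1}+O(|x_{n-1}|^2)=-w^z_{n-1}+O_M(1/n).
\]
Multiplying \eqref{eq:step} by $n$, as is usual for Newton-type recursions,
see \cite{LS}, we obtain
\begin{equation}\label{eq:telescope}
n\,w_n^z-(n-1)\,w_{n-1}^z=m_n^z+O_M(1/n).
\end{equation}
It remains to compare $m_n^z$ with $s_n$. Theorem \ref{thm:rate} gives
\[
\xi_n-\xi_n^*=A(x_{n-1})(\xi_{n-1}-\xi_{n-1}^*)+O_M(n^{-1/2}),
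\]
so $\xi_n-\xi_n^*=O_M(n^{-1/2})$ by Condition \ref{c:stable}. Moreover
$\nu^z(\xi_n^*,0)=\sum_{k\ge1}\E[s_{n+k}|\F_n]=0$ for every $n$. By
\eqref{eq:lip} the martingale differences $m_n^z-s_n$ are therefore
$O_M(n^{-1/2})$. By repeated use of \eqref{eq:rio} their sum over $n\le N$ is
$O_M(\sqrt{\log N})$. Summing \eqref{eq:telescope} gives the expansion below.
The covariance follows from it, because the $s_n$ are stationary and
orthogonal.

\begin{corollary}\label{cor}
Under Conditions \ref{c:stable}--\ref{c:ode} and \eqref{eq:newton} we have
$x_N-x^*=O_M(N^{-1/2})$ and, for $N\ge2$,
\[
z_N-z^*=\frac1N\sum_{n=1}^Ns_n+O_M\Bigl(\frac{\log N}N\Bigr).
\]
In particular, the asymptotic covariance matrix
$\lim_{N}N\,\E[(z_N-z^*)(z_N-z^*)^T]$ exists and equals $\E[s_0s_0^T]$.
\end{corollary}

The algorithms below have a common structure. The matrices $A,B$ do not depend
on $v$, the correction $Q^v$ has the form $f(\xi,z)-v$, and each block of
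$Q^z$ is a gain matrix $W(x)$ times a score $g(\xi,z)$. If the scores have
mean zero at $x^*$, the derivatives of the gains do not contribute to $J$. So
to verify \eqref{eq:newton} it suffices to check that the scores
$g(\xi_n^*,z^*)$ are martingale differences and that the upper left block
$J_{11}$ of $J$ is $-I$.

\section{The ECF recursion for i.i.d.\ data}\label{sec:iid}

From now on $e_n$ is real, with characteristic function $\varphi(u,\eta^*)$. A
star marks a true value, and a dagger the conjugate transpose. Fix real
numbers $u_1,\dots,u_M$ and define the column vectors
\[
h(y,\eta)=\bigl(e^{iu_ky}-\varphi(u_k,\eta)\bigr)_{k\le M},\qquad
h_y(y)=\bigl(iu_ke^{iu_ky}\bigr)_{k\le M}.
\]
Let $\varphi_\eta(\eta)$ be the Jacobian matrix of
$(\varphi(u_k,\eta))_{k\le M}$, and put
\[
C=\E\bigl[h(e_0,\eta^*)h(e_0,\eta^*)^\dagger\bigr],\qquad
\psi=\E\,h_y(e_0)=\bigl(iu_k\varphi(u_k,\eta^*)\bigr)_{k\le M}.
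\]
Thus $C_{kl}=\varphi(u_k-u_l,\eta^*)-\varphi(u_k,\eta^*)\varphi(-u_l,\eta^*)$.

Each algorithm will be specified by its correction $Q$ in \eqref{eq:scheme}.
The weights $K_E,K_S$ are fixed positive definite Hermitian matrices. The next
condition is implicit in \cite{GM}, where it is needed for the algorithms to be
instances of the general scheme.

\begin{cond}\label{c:defined}
The functions $\varphi(u_k,\cdot)$ are $C^3$, and the matrices inverted by the
algorithm are invertible throughout $D$. The correction $Q$ takes its values
in the real vector space of which $D$ is an open subset. In particular, the
corrections of the noise and system parameters are real.
\end{cond}

The last requirement is met by taking the set $\{u_k\}$ symmetric about $0$.
To see this, let $\sigma$ conjugate a vector and exchange the entries, or
blocks, belonging to $u$ and $-u$. It fixes $h$, $h_y$ and the columns of
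$\varphi_\eta$, and two fixed vectors have a real inner product. One then uses
weights commuting with $\sigma$, as the optimal ones below do, and restricts
the variable $G$ of Section \ref{sec:known} to matrices with $\sigma$-fixed
columns.

\medskip\noindent{\bf Algorithm 1} [Noise parameters]
Let $z=\eta$, $v=R_E$, $\xi_n=e_n$, and
\begin{equation}\label{eq:alg1}
Q^\eta=R_E^{-1}\varphi_\eta(\eta)^\dagger K_E^{-1}h(e_n,\eta),\qquad
Q^{R_E}=\varphi_\eta(\eta)^\dagger K_E^{-1}\varphi_\eta(\eta)-R_E .
\end{equation}

Here $A=0$ and $B=1$, so Conditions \ref{c:stable} and \ref{c:smooth} hold. The
true value of $R_E$ is
$R_E^*=\varphi_\eta(\eta^*)^\dagger K_E^{-1}\varphi_\eta(\eta^*)$. The scores
$h(e_n,\eta^*)$ are i.i.d.\ and centred, and
$\partial_\eta h=-\varphi_\eta$. Hence $J_{11}=-I$. As $s_0$ is real, we have
$s_0^T=s_0^\dagger$, and with $\varphi_\eta=\varphi_\eta(\eta^*)$
\begin{equation}\label{eq:cov1}
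\E[s_0s_0^T]=(R_E^*)^{-1}\varphi_\eta^\dagger K_E^{-1}CK_E^{-1}
\varphi_\eta(R_E^*)^{-1}.
\end{equation}
For $K_E=C$ this is $(R_E^*)^{-1}$. So Corollary \ref{cor} gives:

\begin{theorem}\label{thm:iid}
Let $e_0$ have all moments finite, and let Algorithm 1 satisfy Conditions
\ref{c:ode} and \ref{c:defined} with $x^*=(\eta^*,R_E^*)$. Then
$\hat\eta_N-\eta^*=O_M(N^{-1/2})$. For $K_E=C$ the asymptotic covariance
matrix is $(\varphi_\eta(\eta^*)^\dagger C^{-1}\varphi_\eta(\eta^*))^{-1}$.
\end{theorem}

\section{The ECF recursion for L\'evy systems with known noise}
\label{sec:known}

Let $e_n=\Delta L_n$ be the increments of a L\'evy process over consecutive
intervals of equal length. We observe the stationary output of the system in
innovation form
\[
X_{n+1}=H(\theta^*)X_n+K(\theta^*)e_n,\qquad y_n=T(\theta^*)X_n+e_n ,
\]
where $\theta^*$ lies in an open set $D_\theta\subset\R^p$. The innovations are
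centred, $\E e_n=0$. This is part of the model, see
\cite[Condition 1.2]{GMoff}, and is used tacitly in \cite{GM}. Put
$\bar H=H-KT$. The next two conditions are those of \cite{GM}.

\begin{cond}\label{c:sys}
The spectral radius of $H(\theta^*)$ is less than $1$. There are a matrix
$\Pi>0$ and a number $\gamma<1$ with
$\bar H(\theta)^T\Pi\bar H(\theta)\le\gamma\Pi$ for all $\theta\in D_\theta$.
\end{cond}

\begin{cond}\label{c:sys2}
$H$, $K$ and $T$ are $C^3$ on $D_\theta$.
\end{cond}

The residual $\eps_n$ and its gradient
$\eps_{\theta n}=(\eps_n^1,\dots,\eps_n^p)^T$ are produced by the inverse
filter and its derivatives:
\begin{equation}\label{eq:filter}
\begin{aligned}
\hat X_n&=\bar H\hat X_{n-1}+Ky_{n-1},&
\eps_n&=y_n-T\hat X_n,\\
\hat X_n^j&=\bar H\hat X_{n-1}^j+(\partial_j\bar H)\hat X_{n-1}
+(\partial_jK)y_{n-1},&
\eps_n^j&=-T\hat X_n^j-(\partial_jT)\hat X_n .
\end{aligned}
\end{equation}
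At step $n$ the matrices are evaluated at the estimate $\hat\theta_{n-1}$. The
initial filter states are arbitrary constants.

The vector $\xi_n=(e_n,X_n,\hat X_n,\hat X_n^1,\dots,\hat X_n^p)$ obeys the
first equation of \eqref{eq:scheme}. Here $B$ is constant, and $A$ is $C^2$
and block lower triangular with diagonal blocks
$0,H(\theta^*),\bar H,\dots,\bar H$. By Condition \ref{c:sys} the $i$-th
diagonal block has norm at most some $\rho<1$ with respect to a fixed norm
$\|\cdot\|_i$. On a compact parameter set the other blocks are bounded. So in
the norm $\sum_i\tau^i\|\xi^{(i)}\|_i$ we have
$\|A\|\le\rho+c\tau/(1-\tau)<1$ for small $\tau>0$. This proves Condition
\ref{c:stable}.

For a frozen $\theta$ let $\bar\eps_n(\theta)$ be the stationary residual. Its
gradient $\bar\eps_{\theta n}(\theta)$ is the stationary version of
$\eps_{\theta n}$, as is seen by differentiating the first line of
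\eqref{eq:filter}. At $\theta^*$ the stationary filter state is $X_n$. For
every $\theta$ the difference $\bar\eps_n(\theta)-e_n$ is a linear function of
$(e_k)_{k<n}$. Consequently, at $\theta=\theta^*$,
\begin{equation}\label{eq:innov}
\bar\eps_n=e_n,\qquad
\bar\eps_{\theta n}\text{ and }\bar\eps_{\theta\theta n}
\text{ are $\F_{n-1}$-measurable and centred.}
\end{equation}
Put $R_P^*=\E[\bar\eps_{\theta n}(\theta^*)\bar\eps_{\theta n}(\theta^*)^T]$.

\medskip\noindent{\bf Algorithm 2} [System parameters]
Let $z=\theta$, $v=G$, $\eta=\eta^*$, and
\begin{equation}\label{eq:alg2}
\begin{aligned}
Q^\theta&=-(G^\dagger K_S^{-1}G)^{-1}G^\dagger K_S^{-1}
\bigl(h(\eps_n,\eta)\otimes\eps_{\theta n}\bigr),\\
Q^G&=h_y(\eps_n)\otimes(\eps_{\theta n}\eps_{\theta n}^T)-G .
\end{aligned}
\end{equation}

Both $\eps_n$ and $\eps_{\theta n}$ are real linear functions of $\xi_n$ with
$C^2$ coefficients, so Condition \ref{c:smooth} holds. By \eqref{eq:innov} the
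true value of $G$ is $G^*=\psi\otimes R_P^*$. The score at the true parameter
is $h(e_n,\eta^*)\otimes\bar\eps_{\theta n}$, a martingale difference with
covariance matrix $C\otimes R_P^*$. At the same point
\[
\partial_\theta\,\E\bigl[h(\bar\eps_n,\eta^*)\otimes\bar\eps_{\theta n}\bigr]
=\psi\otimes R_P^*+\E\,h(e_n,\eta^*)\otimes\E\,\bar\eps_{\theta\theta n}=G^* .
\]
Hence $J_{11}=-I$. With $R_S^*=G^{*\dagger}K_S^{-1}G^*$ we get
\begin{equation}\label{eq:cov2}
\E[s_0s_0^T]=(R_S^*)^{-1}G^{*\dagger}K_S^{-1}(C\otimes R_P^*)K_S^{-1}
G^*(R_S^*)^{-1}.
\end{equation}
For $K_S=C\otimes R_P^*$ this is $(R_S^*)^{-1}$, and
$R_S^*=(\psi^\dagger C^{-1}\psi)R_P^*$. So Corollary \ref{cor} gives:

\begin{theorem}\label{thm:known}
Let $\Delta L_n$ be centred with all moments finite, and let Conditions
\ref{c:sys} and \ref{c:sys2} hold. Let Algorithm 2 satisfy Conditions
\ref{c:ode} and \ref{c:defined} with $x^*=(\theta^*,G^*)$. Then
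$\hat\theta_N-\theta^*=O_M(N^{-1/2})$. For $K_S=C\otimes R_P^*$ the asymptotic
covariance matrix is $(\psi^\dagger C^{-1}\psi)^{-1}(R_P^*)^{-1}$.
\end{theorem}

\section{The three-stage ECF recursion for L\'evy systems}\label{sec:main}

Now both $\theta^*$ and $\eta^*$ are unknown. The method of \cite{GM} keeps two
estimates of $\theta^*$: a prediction error estimate $\theta_P$ and an ECF
estimate $\theta_S$. Each has its own copy of the filter \eqref{eq:filter},
with outputs $\eps^P_n,\eps^P_{\theta n}$ and $\eps^S_n,\eps^S_{\theta n}$. A
few subscripts are misprinted in \cite[Algorithm 3]{GM}, and we read them in
accordance with the associated ODE given there.

\medskip\noindent{\bf Algorithm 3} [Three-stage method]
Let $z=(\theta_P,\eta,\theta_S)$ and $v=(R_P,R_E,G)$. The corrections of
$(\theta_P,R_P)$ are
\[
Q^{\theta_P}=-R_P^{-1}\eps^P_{\theta n}\eps^P_n,\qquad
Q^{R_P}=\eps^P_{\theta n}(\eps^P_{\theta n})^T-R_P .
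\]
Those of $(\eta,R_E)$ are given by \eqref{eq:alg1} with $\eps_n^P$ in place of
$e_n$. Those of $(\theta_S,G)$ are given by \eqref{eq:alg2} with
$\eps_n^S$, $\eps^S_{\theta n}$ and the current estimate of $\eta$.

\medskip
The true value $x^*$ consists of $z^*=(\theta^*,\eta^*,\theta^*)$ and
$v^*=(R_P^*,R_E^*,G^*)$. The state now contains both filters. The matrix $A$
is still block lower triangular with the same kinds of diagonal blocks, so
Conditions \ref{c:stable} and \ref{c:smooth} hold as in Section
\ref{sec:known}.

By \eqref{eq:innov} the first score at $x^*$ is the martingale difference
$\bar\eps_{\theta n}e_n$. The derivative of its mean with respect to $\theta_P$
is $R_P^*+\E\,\bar\eps_{\theta\theta n}\,\E e_n=R_P^*$. The other two scores
coincide at $x^*$ with those of Sections \ref{sec:iid} and \ref{sec:known}, and
so do the derivatives of their means with respect to $\eta$ and $\theta_S$,
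respectively. Thus the diagonal blocks of $J_{11}$ are $-I$. The stages
interact in only two ways: the second score depends on $\theta_P$, and the
third on $\eta$. By \eqref{eq:innov} both derivatives vanish at $x^*$:
\begin{align*}
\partial_{\theta_P}\E\,h(\bar\eps_n(\theta_P),\eta)
&=\psi\,\E\,\bar\eps_{\theta n}^{\,T}=0,\\
\partial_\eta\E\bigl[h(\bar\eps_n(\theta_S),\eta)\otimes
\bar\eps_{\theta n}(\theta_S)\bigr]
&=-\varphi_\eta(\eta^*)\otimes\E\,\bar\eps_{\theta n}=0 .
\end{align*}
Hence $J_{11}=-I$, and \eqref{eq:newton} holds. The $\eta$ and $\theta_S$
components of $s_0$ have the covariance matrices \eqref{eq:cov1} and
\eqref{eq:cov2}. Corollary \ref{cor} now gives the main result.

\begin{theorem}\label{thm:main}
Let $\Delta L_n$ be centred with all moments finite, and let Conditions
\ref{c:sys} and \ref{c:sys2} hold. Let Algorithm 3, with resetting as in
\eqref{eq:scheme}, satisfy Conditions \ref{c:ode} and \ref{c:defined} with the
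above $x^*$. Then
\[
\hat\eta_N-\eta^*=O_M(N^{-1/2}),\qquad
\hat\theta_{S,N}-\theta^*=O_M(N^{-1/2}).
\]
If $K_E=C$, then
\[
\lim_{N\to\infty}N\,\E\bigl[(\hat\eta_N-\eta^*)(\hat\eta_N-\eta^*)^T\bigr]
=\bigl(\varphi_\eta(\eta^*)^\dagger C^{-1}\varphi_\eta(\eta^*)\bigr)^{-1}.
\]
If $K_S=C\otimes R_P^*$, then
\[
\lim_{N\to\infty}N\,\E\bigl[(\hat\theta_{S,N}-\theta^*)
(\hat\theta_{S,N}-\theta^*)^T\bigr]
=\bigl(\psi^\dagger C^{-1}\psi\bigr)^{-1}(R_P^*)^{-1}.
\]
\end{theorem}

\noindent\emph{Remark 1.}
On the strength of these formulas the estimates are called essentially
asymptotically efficient in \cite{GM}. The reason goes back to Feuerverger and
McDunnough \cite{FM}. Suppose that $e_0$ has a density $f(y,\eta)$ whose scores
$\ell_1=\partial_\eta\log f$ and $\ell_2=-\partial_y\log f$, taken at
$(e_0,\eta^*)$, are centred and square integrable. Suppose also that they obey
the usual identities $\varphi_\eta=\E[h\ell_1^T]$ and $\psi=\E[h\ell_2]$, where
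$h=h(e_0,\eta^*)$. Then $\varphi_\eta^\dagger C^{-1}\varphi_\eta$ and
$\psi^\dagger C^{-1}\psi$ are the covariances of the orthogonal projections of
$\ell_1$ and $\ell_2$ onto the span of the components of $h$. Let the sets
$\{u_k\}$ increase to a dense subset of $\R$. By the uniqueness theorem for
Fourier transforms, the union of these spans is dense among the centred square
integrable functions of $e_0$. So the two limits in Theorem \ref{thm:main}
tend to $(\E\,\ell_1\ell_1^T)^{-1}$ and $(\E\,\ell_2^2)^{-1}(R_P^*)^{-1}$. These
are the values for the maximum likelihood method, see \cite{GMoff}.

\medskip\noindent\emph{Remark 2.}
The optimal weights are unknown, but one may use $K_E=C(\eta)$ and
$K_S=C(\eta)\otimes R_P$ at the current estimates, provided that these are
invertible on $D$. Here $C(\eta)$ is given by the formula for $C_{kl}$ with
$\eta$ in place of $\eta^*$. The structure described after Corollary \ref{cor}
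is preserved, and so are $J_{11}$ and $s_n$. Hence Theorem \ref{thm:main} also
holds for this variant whenever its ODE satisfies Condition \ref{c:ode}. This
proves the claim made in the closing remark of \cite{GM}.

\end{document}
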